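# The Number of Indices Needed for Solving Analytic Semi-Infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many indices of a semi-infinite program must be sampled to obtain an ε-optimal point whose feasibility is guaranteed. The data are analytic, a bound on their holomorphic extension is known, and the index set has arbitrary dimension. We first prove that a bounded number of indices certifies every strictly feasible point if and only if each limit of such points has finitely many active indices. We then treat problems that satisfy a Mangasarian-Fromovitz condition and are convex or have a unique solution. Let $d$ be the dimension of the set of indices active at all solutions. The smallest certificate for an ε-optimal point has order $\log^d(1/\varepsilon)$. For $d\ge1$, a method that does not know $d$ finds such a point with $O(\log^d(1/\varepsilon))$ indices, and on each such problem every deterministic method with guaranteed feasibility needs this order. For $d=0$ the method uses $O(\log\log(1/\varepsilon))$ indices, which is optimal in the worst case. No second-order or nondegeneracy condition is required. The bounds count indices, not arithmetic operations.

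**Key words:** Semi-infinite programming, active indices, feasibility certificates, information complexity, superlinear convergence

## 1. Introduction

We study the semi-infinite programming (SIP) problem

$$\min\{f(x):x\in X\},\qquad X=\{x\in Y: g(x,v)\le0\ \ \forall v\in V\},\tag{1}$$

where $Y\subset\mathbb R^n$ is a compact box and $V=\{v\in\mathbb R^m:c(v)\le0\}$ is nonempty and compact. The function $c$ is real analytic on $\mathbb R^m$, and $f$ and $g$ are real analytic near $Y$ and $Y\times V$. We assume $X\ne\emptyset$ and write $f^*$ and $X^*$ for the optimal value and the set of global solutions. The problem is **convex** if $f$ and all $g(\cdot,v)$ are convex on $Y$. A point $x\in X$ is **ε-optimal** if $f(x)\le f^*+\varepsilon$. The elements of

$$V(x)=\{v\in V:g(x,v)=0\}$$

are the **attainers** of $x\in X$. Put

$$V_\cap=\bigcap_{x\in X^*}V(x),\qquad V_\cup=\bigcup_{x\in X^*}V(x),\qquad d=\dim V_\cap,\qquad \bar d=\dim V_\cup,$$

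with $\dim\emptyset=0$.

Qi, Wu and Zhou [15] replaced the SIP problem by a finite system in $x$, $p$ attainers and their multipliers, and solved it by semismooth Newton methods. The number $p$ has to be supplied, and they left its determination open. Their system also omits the infinite constraint. It is checked afterwards under their assumption (A0), that the lower-level problem has finitely many local solutions for each $x$.

This raises two questions. When can finitely many moving indices represent the whole problem, including the infinite constraint? How many indices are needed in general? Carathéodory's theorem bounds the number of multipliers, but says nothing about feasibility.

Feasibility cannot be deduced from samples without a prior bound. Let $U\subset\mathbb C^m$ be a bounded open neighborhood of $V$, invariant under conjugation. Let $H$ be the real Hilbert space of square-integrable holomorphic functions $h$ on $U$ with $h(\bar z)=\overline{h(z)}$, under the $L^2(U)$ norm. We use two assumptions.

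**(B1).** There is $\beta<1$ such that, for each $x\in Y$, $g(x,\cdot)$ extends to an element of $H$ of norm at most $\beta$.

**(B2).** For each $x\in X^*$ there is $z\in Y$ with $\nabla_xg(x,v)^T(z-x)<0$ for all $v\in V(x)$.

Every analytic $g$ satisfies (B1) after shrinking $U$ and scaling $g$. The content of (B1) is that $U$ and the scale are known. Assumption (B2) is the extended Mangasarian-Fromovitz constraint qualification. For convex problems it is Slater's condition.

To **sample** an index $v$ means to obtain the constraint function $g(\cdot,v)$. For a linear problem this is a list of $n+1$ coefficients.

Theorem 1 answers the first question under (B1). A fixed number of indices can certify every strictly feasible point exactly when $V(x)$ is finite on the closure of the strictly feasible set. Thus (A0) is sufficient, and this slightly weaker form of it is necessary.

Theorems 2–4 answer the second question under (B1) and (B2), for problems that are convex or have a unique solution:

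| | $d=0$ | $d\ge1$ |
|---|---|---|
| Smallest certificate for an ε-optimal point | $\Theta(1)$ | $\Theta(\log^d(1/\varepsilon))$ |
| Indices sampled by Algorithm 1 | $O(\log\log(1/\varepsilon))$ | $O(\log^d(1/\varepsilon))$ |
| Lower bound for deterministic methods with guaranteed feasibility | $\Omega(\log\log(1/\varepsilon))$, worst case | $\Omega(\log^d(1/\varepsilon))$, every problem |

The attainers may be arbitrarily degenerate, and neither their number nor $d$ is given to the method. For nonconvex problems with several solutions we prove the upper bound with $\bar d$ in place of $d$.

Local reduction and Newton-type methods [11, 15] and the adaptive discretization of Seidel and Küfer [16] converge superlinearly under nondegeneracy conditions. They rely on a separate global treatment of the lower-level problem to establish feasibility. The methods of Floudas and Stein [10] and Mitsos [12] produce feasible points. For analytic data one may also interpolate $g$ uniformly, as Papp [14] does for $m=1$. This takes $O(\log^m(1/\varepsilon))$ indices, and we know of no sharper published bound without nondegeneracy conditions. For certified global optimization of Lipschitz functions, instance-dependent bounds were proved in [1].

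Our algorithm borrows its form from kernel-based global optimization: confidence bounds [17], and sampling the most uncertain relevant point [7, 18]. In that setting de Freitas, Smola and Zoghi [7] obtained a nearly exponential rate at a unique nondegenerate maximum. Determinant arguments like our counting step appear in [4, 8, 17]. The new point is that an index with uncertainty $s$ is sampled only within distance $O(s^\alpha)$ of the attainers. On such a tube, analytic functions are as easy to approximate as on the set of attainers itself.

Section 2 defines certificates and characterizes finite reformulations. Section 3 determines the size of certificates near a solution. Section 4 presents and analyzes the method. Examples and conclusions follow in Sections 5 and 6.

Distances in $\mathbb R^n$ and $\mathbb C^m$ use the maximum norm, logarithms have base 2, and $t_+=\max\{t,0\}$. The positive constants $C$, $\kappa$ and $\alpha$ may change from line to line. They depend on the problem, but never on the accuracy or the iteration number.

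## 2. A Finite Reformulation

Assume (B1). Let $k_v\in H$ represent evaluation at $v\in V$, and put $K(v,w)=\langle k_v,k_w\rangle$. The map $v\mapsto k_v$ is continuous. Let $C_0=\max_{v\in V}\|k_v\|$.

For a finite set $S\subset V$, let $g_S(x,\cdot)$ be the orthogonal projection of $g(x,\cdot)$ onto $\operatorname{span}\{k_s:s\in S\}$. Let $\sigma_S(v)$ be the distance from $k_v$ to this span. These are the usual kernel interpolant and power function [19]. With $K_S=(K(s,s'))_{s,s'\in S}$ and $b(v)=(K(s,v))_{s\in S}$,

$$g_S(x,v)=b(v)^TK_S^{-1}\big(g(x,s)\big)_{s\in S},\qquad \sigma_S(v)^2=K(v,v)-b(v)^TK_S^{-1}b(v).$$

The matrix $K_S$ is nonsingular because $H$ contains the real polynomials. Both functions are computed from the samples alone.

If $h\in H$ vanishes on $S$, then $|h(v)|\le\|h\|\sigma_S(v)$. In particular,

$$|g(x,v)-g_S(x,v)|\le\beta\sigma_S(v)\le\sigma_S(v).\tag{2}$$

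We call $S$ a **certificate** for $x\in Y$ if

$$g_S(x,v)+\sigma_S(v)\le0\qquad\forall v\in V.\tag{3}$$

Two properties follow from (2).

**(C1).** If $g(x,\cdot)+2\sigma_S\le0$ on $V$, then $S$ is a certificate for $x$.

**(C2).** If $S$ is a certificate for $x$, then $g(x,\cdot)+h\le0$ on $V$ for every $h\in H$ that vanishes on $S$ and has $\|h\|\le1-\beta$. In particular, $x\in X$.

We next recall some subanalytic geometry [3, 9]. Call a set or function **definable** if it is globally subanalytic. The data of (1), restricted to $Y$ and $V$, are definable. So is everything obtained from them by first-order formulas.

**(F1).** An infinite definable set contains an injective continuous definable arc. A definable function of one variable is piecewise constant or strictly monotone. The finite members of a definable family have bounded cardinality. A definable set of dimension $e\ge1$ has a coordinate projection to $\mathbb R^e$ whose image contains a cube.

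**(F2)** (Łojasiewicz inequality). Let $\varphi,\psi\ge0$ be bounded definable functions on the same set. If $\varphi(a_i)\to0$ always implies $\psi(a_i)\to0$, then $\psi\le C\varphi^\alpha$. Continuity is not needed: apply the Puiseux expansion to $t\mapsto\sup\{\psi(a):\varphi(a)\le t\}$.

**(F3)** (Uniformization [3, Theorem 0.1]). A compact subanalytic set of dimension $e$ is the image of a compact real analytic manifold of dimension $e$ under an analytic map.

LEMMA 1. *Let $A\subset V$ be nonempty, compact and definable, let $e=\dim A$, and let $N\ge1$ be an integer. There is $C$ such that, for each integer $D\ge1$, some subspace $L\subset H$ with $\dim L\le CD^e$ satisfies*

$$\operatorname{dist}(k_v,L)\le C\big(2^{-D}+\operatorname{dist}(v,A)^N\big)\qquad\forall v\in V.\tag{4}$$

*If $A$ is finite, $C$ depends on $A$ only through its cardinality.*

*Proof.* Choose $r>0$ so that the closed complex $r$-neighborhood of $V$ lies in $U$. The mean value property gives $|h|\le C\|h\|$ on this neighborhood.

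By (F3) and a choice of small charts, $A$ is a finite union of sets $\phi_i([-1,1]^e)$ with $\phi_i$ real analytic. We may arrange that each $\phi_i$ is holomorphic near the polydisc $|t|\le4$ and maps it to within $r/2$ of $\phi_i(0)$. For $h\in H$, expand

$$h(\phi_i(t)+w)=\sum_{\mu,\nu}c_{i\mu\nu}(h)\,t^\mu w^\nu .$$

By Cauchy's estimates, the $c_{i\mu\nu}$ are real linear functionals with

$$|c_{i\mu\nu}(h)|\le C\,4^{-|\mu|}(2/r)^{|\nu|}\|h\|.$$

Let $L$ be spanned by the representers of those $c_{i\mu\nu}$ for which all components of $\mu$ are less than $D$ and $|\nu|<N$. Then $\dim L\le CD^e$.

If $\operatorname{dist}(v,A)\le r/4$, write $v=\phi_i(t)+w$ with $t\in[-1,1]^e$ and $|w|=\operatorname{dist}(v,A)$. The omitted terms of the series sum to at most $C(4^{-D}+|w|^N)\|h\|$, which gives (4). For all other $v$, (4) follows from $\|k_v\|\le C_0$.

If $A$ is finite, the $\phi_i$ are constants, and only their number matters. ∎

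LEMMA 2. *Let $A$, $e$ and $N$ be as in Lemma 1, and let $\theta>0$. There is $C$ such that, for each $\delta\in(0,1/4)$, some $S\subset V$ with $|S|\le C\log^e(1/\delta)$ satisfies*

$$\sigma_S(v)\le\theta\big(\delta+\operatorname{dist}(v,A)^N\big)\qquad\forall v\in V.$$

*If $A$ is finite, $C$ depends on $A$ only through its cardinality.*

*Proof.* We first turn (4) into a sampling estimate by the classical maximal volume argument; see [13]. Apply Lemma 1 with exponent $N+1$. Put

$$\omega(v)=2^{-D}+\operatorname{dist}(v,A)^{N+1},\qquad y_v=k_v/\omega(v),$$

and let $\hat y_v$ be the projection of $y_v$ onto $L$. These vectors form a bounded family, and $\|y_v-\hat y_v\|\le C$.

Let $M\le CD^e$ be the dimension of the span of the $\hat y_v$. Choose $s_1,\dots,s_M\in V$ so that $\hat y_{s_1},\dots,\hat y_{s_M}$ span at least half the supremum of the possible volumes. By Cramer's rule, $\hat y_v=\sum_i\lambda_i\hat y_{s_i}$ with $|\lambda_i|\le2$. Hence $\|y_v-\sum_i\lambda_iy_{s_i}\|\le(2M+1)C$. The set $S_1=\{s_1,\dots,s_M\}$ therefore satisfies

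$$|S_1|\le CD^e,\qquad \sigma_{S_1}(v)\le C_1D^e\big(2^{-D}+\operatorname{dist}(v,A)^{N+1}\big).$$

The same argument with $A=V$ gives, for each integer $E\ge1$, a set $S_2$ with

$$|S_2|\le CE^m,\qquad \sigma_{S_2}\le C_2E^m2^{-E}.$$

Choose $D=O(\log(1/\delta))$ with $C_1D^e2^{-D}\le\theta\delta$, and put $\rho=\theta/(C_1D^e)$. Then $S_1$ gives the required bound wherever $\operatorname{dist}(v,A)\le\rho$.

Next choose $E=O(1+e\log D)$ with $C_2E^m2^{-E}\le\theta\rho^N$. Then $S_2$ gives the bound everywhere else. Since $E^m=O(D^e)$, and adding points can only decrease $\sigma_S$, we may take $S=S_1\cup S_2$. ∎

The next lemma shows that the exponent $e$ cannot be lowered, even with derivatives or other linear information.

LEMMA 3. *Let $A\subset V$ be definable of dimension $e\ge1$, and let $\theta>0$. There are $\kappa,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $x\in Y$ satisfy $g(x,\cdot)\ge-\delta$ on $A$. Suppose there are $p$ linear functionals on $H$ such that $g(x,\cdot)+h\le0$ on $V$ for every $h$ in their common kernel with $\|h\|\le\theta$. Then $p\ge\kappa\log^e(1/\delta)$.*

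*Proof.* By (F1), some coordinate projection $\pi(A)\subset\mathbb R^e$ contains a closed cube $Q$. Put $D=\lfloor p^{1/e}\rfloor$. The polynomials on $\mathbb R^e$ of degree at most $D$ in each variable form a space of dimension $(D+1)^e>p$. So for some nonzero such polynomial $P$, the function $P\circ\pi$ lies in the common kernel.

Normalize $P$ so that $\max_Q|P|=1=P(\pi(a))$ for some $a\in A$. Since $U$ is bounded, Bernstein's growth inequality for polynomials, applied in each variable, gives $\|P\circ\pi\|\le C^{D+1}$ with $C>1$. Taking $h=\theta C^{-D-1}P\circ\pi$, we obtain

$$0\ge g(x,a)+h(a)\ge-\delta+\theta C^{-D-1}.$$

Thus $D+1\ge\log(\theta/\delta)/\log C$. Since $p\ge D^e$, the claim follows. ∎

Let $X^\circ=\{x\in Y:g(x,v)<0\ \forall v\in V\}$, and let $\overline{X^\circ}$ be its closure.

THEOREM 1. *Under (B1), the following are equivalent.*

*(i) $V(x)$ is finite for every $x\in\overline{X^\circ}$.*

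*(ii) There is an integer $p$ such that every $x\in X^\circ$ has a certificate with at most $p$ indices.*

*Proof.* Suppose that $V(\bar x)$ is infinite for some $\bar x\in\overline{X^\circ}$. Its dimension is then positive. For $x\in X^\circ$ we have $g(x,\cdot)\ge-C|x-\bar x|$ on $V(\bar x)$. By (C2) and Lemma 3, the size of a certificate for $x$ tends to infinity as $x\to\bar x$. So (ii) implies (i).

Now assume (i). For $x\in\overline{X^\circ}$ put $q_x=-g(x,\cdot)\ge0$. Order the points of $V$ lexicographically by $(q_x(v),v_1,\dots,v_m)$. Let $A_x$ be the set of points that are least, for this order, in some relative neighborhood in $V$. These sets are nonempty and form a definable family.

Each $A_x$ is finite. Otherwise, by (F1), it contains an injective arc along which each of $q_x,v_1,\dots,v_m$ is constant or strictly monotone. The first nonconstant one shows that no interior point of the arc is locally least, a contradiction. By (F1) again, $|A_x|$ is bounded uniformly in $x$.

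We claim that $q_{x^i}(v^i)\to0$ implies $\operatorname{dist}(v^i,A_{x^i})\to0$. Passing to subsequences, we may assume $(x^i,v^i)\to(\bar x,\bar v)$, so that $\bar v\in V(\bar x)$. Let $B$ be an arbitrarily small closed ball about $\bar v$ containing no other point of $V(\bar x)$. For large $i$, $q_{x^i}(\bar v)$ is smaller than all values of $q_{x^i}$ on $V\cap\partial B$. The least point of the compact set $V\cap B$ is then interior to $B$, so it belongs to $A_{x^i}$. This proves the claim.

By (F2), there are an integer $N$ and $\kappa\in(0,1]$ such that

$$q_x(v)\ge\kappa\operatorname{dist}(v,A_x)^N\qquad\forall x\in\overline{X^\circ},\ v\in V.$$

For $x\in X^\circ$, choose $\delta\in(0,1/4)$ with $q_x\ge\delta$. Then $q_x\ge(\kappa/2)(\delta+\operatorname{dist}(\cdot,A_x)^N)$. Lemma 2, with $e=0$ and $\theta=\kappa/4$, gives a set $S$ with $2\sigma_S\le q_x$ and with size bounded independently of $x$. By (C1), $S$ is a certificate. ∎

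REMARK 1. If $U$ is a polydisc, then $K$ is rational. If also $c$ is polynomial, quantifier elimination turns (3) into a finite Boolean combination of polynomial inequalities in the indices $v^1,\dots,v^p$ and the values $g(x,v^i)$. These polynomials do not depend on $g$. Under (i) we thus obtain a finite program in $(x,v^1,\dots,v^p)$ whose feasible set projects into $X$ and covers $X^\circ$.

## 3. The Size of Certificates near a Solution

By (F2),

$$\operatorname{dist}(x,X^*)\le C\Big((f(x)-f^*)_++\max_{v\in V}g(x,v)_+\Big)^\alpha\qquad\forall x\in Y.\tag{5}$$

If the problem is convex or has a unique solution, fix $x^*$ in the relative interior of $X^*$. Then

$$V(x^*)=V_\cap.$$

Indeed, in the convex case, for any $x\in X^*$ the point $x^*$ is a proper convex combination of $x$ and a further solution. So $g(x^*,v)=0$ forces $g(x,v)=0$.

If $V_\cap$ or $V_\cup$ is empty, we replace it in distance estimates by an arbitrary point of $V$. By (F2), there is an integer $N$ such that

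$$\operatorname{dist}(v,V_\cap)^N\le C|g(x^*,v)|\qquad\forall v\in V.\tag{6}$$

LEMMA 4. *Assume (B2). There are a neighborhood $O$ of $X^*$ in $Y$ and constants $\kappa_0>0$ and $\lambda_0\in(0,1/2]$ such that, for each $x\in O$, some $z\in Y$ satisfies*

$$g(x+\lambda(z-x),v)\le(1-\lambda)g(x,v)-\kappa_0\lambda\qquad\forall v\in V,\ \lambda\in[0,\lambda_0].\tag{7}$$

*For a convex problem we may take $O=Y$.*

*Proof.* Take $\bar x\in X^*$ and $z$ from (B2). On the compact set of those $v$ with $\nabla_xg(\bar x,v)^T(z-\bar x)\ge0$, we have $g(\bar x,v)<0$. After moving $z$ sufficiently close to $\bar x$ along the segment joining them, we therefore have

$$g(\bar x,v)+\nabla_xg(\bar x,v)^T(z-\bar x)<0\qquad\forall v\in V.$$

By continuity, this expression remains below some $-2\kappa_0<0$ when $\bar x$ is replaced by a nearby $x$. Taylor's formula gives (7) for such $x$ and small $\lambda$. Finitely many of these neighborhoods cover $X^*$.

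In particular, a strictly feasible point exists. In the convex case, take this point as $z$ for all $x\in Y$. ∎

We now specify the methods covered by the lower bound. A deterministic method knows $f$, $Y$, $V$, $U$ and $\varepsilon$. It chooses linear functionals $\ell$ on $H$ one after another, and receives for each the function $x\mapsto\ell(g(x,\cdot))$. Sampling an index, or a partial derivative in $v$ at an index, is a special case.

The method is **safe at $g$** if there is $\theta>0$, independent of $\varepsilon$, with the following property. Whenever it stops on data $g(x,v)+h(v)$ with $\|h\|\le\theta$, its output is feasible for those data. For small $\theta$, these perturbations preserve (B1), convexity and Slater's condition.

THEOREM 2. *Assume (B1).*

*(a) Let $d\ge1$. A method that is safe at $g$ and returns an ε-optimal point of (1) uses at least $\kappa\log^d(1/\varepsilon)$ functionals, for all small $\varepsilon$. Here $\kappa$ depends only on the problem and on $\theta$.*

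*(b) Assume also (B2), and let the problem be convex or have a unique solution. Let $p(\varepsilon)$ be the least size of a certificate for an ε-optimal point. Then, for all small $\varepsilon$,*

$$\kappa\log^d(1/\varepsilon)\le p(\varepsilon)\le C\log^d(1/\varepsilon).$$

*Proof.* By (5), an ε-optimal point $x$ lies within $C\varepsilon^\alpha$ of a solution. Hence $g(x,\cdot)\ge-C\varepsilon^\alpha$ on $V_\cap$.

(a) Let $x$ be the output for $g$. If $h$ is annihilated by all functionals used, the run on $g+h$ is identical. Safety gives $g(x,\cdot)+h\le0$ whenever $\|h\|\le\theta$. Now apply Lemma 3 with $A=V_\cap$.

(b) For $d\ge1$, the lower bound follows in the same way from (C2) and Lemma 3. For $d=0$, it only says that the empty set is not a certificate, which holds because $\sigma_\emptyset>0$.

For the upper bound, apply (7) at $x^*$ with $\lambda$ a small fixed multiple of $\varepsilon$. The resulting point $x$ has $f(x)\le f^*+\varepsilon$, and (6) gives

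$$-g(x,v)\ge\tfrac12|g(x^*,v)|+\kappa_0\lambda\ge\kappa\big(\varepsilon+\operatorname{dist}(v,V_\cap)^N\big).$$

Lemma 2 with $\theta=\kappa/2$, followed by (C1), completes the proof. ∎

## 4. A Sampling Method and Its Convergence

The certificates above were constructed from the unknown attainers. We now find a certified point without this knowledge. Define

$$X_S^\pm=\{x\in Y:g_S(x,v)\pm\sigma_S(v)\le0\ \ \forall v\in V\},\qquad f^\pm=\min_{X_S^\pm}f,$$

with $f^+=+\infty$ if $X_S^+$ is empty. By (2), $X_S^+\subset X\subset X_S^-$. Hence $f^-\le f^*\le f^+$.

ALGORITHM 1. (Kernel Sampling Method).

**Step 1.** Choose $\varepsilon>0$. Set $S=\emptyset$ and $j=1$.

**Step 2.** Compute $f^-$ and $f^+$. If $f^+-f^-\le\varepsilon$, return a minimizer of $f$ on $X_S^+$ and stop.

**Step 3.** Choose $x^j$ by one of the following rules, fixed throughout the run.

- Rule (G), for general problems: $x^j$ minimizes $f$ on $X_S^-$.
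- Rule (C), for convex problems: $x^j$ is the centroid, within its affine hull, of $Z=\operatorname{conv}\{x\in X_S^-:f(x)\le f^+\}$.

**Step 4.** Let $v^j$ maximize $\sigma_S$ on
$$W=\{v\in V:g_S(x^j,v)+5\sigma_S(v)\ge0\}.$$
Put $s_j=\sigma_S(v^j)$. Sample $v^j$, add it to $S$, increase $j$ by one and go to Step 2.

Under (B1) alone, any returned point is feasible and ε-optimal. So the method is safe at $g$.

The set $Z$ is compact and convex. It contains $X^*$ and a minimizer of $f$ on $X_S^-$. We use only one property of its centroid, the Minkowski-Radon inequality [5]:

$$\text{for each }y\in Z\text{ there is }y'\in Z\text{ with }x^j=\frac{y+ny'}{n+1}.\tag{8}$$

For the analysis, put $s_j=0$ if $W$ is empty. We shall see that this never happens. Let $A=V_\cup$ under Rule (G), and let $A=V_\cap$ under Rule (C).

LEMMA 5. *Assume (B1) and (B2). There are $\bar s,C,\alpha>0$ such that, at every iteration reaching Step 4:*

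*(a) if $s_j\le\bar s$, then $f^+-f^-\le Cs_j$;*

*(b) if $W\neq\emptyset$, then $\operatorname{dist}(v^j,A)\le Cs_j^\alpha$.*

*Proof.* Write $\sigma=\sigma_S$ and $s=s_j$. By (2), every $x\in X_S^-$ satisfies $g(x,\cdot)\le2\sigma$. Under Rule (C), convexity extends this to all $x\in Z$. In particular it holds at $x^j$. Together with (2) and the definition of $W$, this gives

$$\begin{aligned}
&\sigma(v)\le s,\qquad -6s\le g(x^j,v)\le2s &&\text{for }v\in W,\\
&g(x^j,v)\le-4\sigma(v) &&\text{for }v\in V\setminus W.
\end{aligned}\tag{9}$$

(a) For small $s$, the point $x^j$ lies in the set $O$ of Lemma 4. Under Rule (C) this is because $O=Y$. Under Rule (G) it follows from (5), (9) and $f(x^j)\le f^*$.

Put $\lambda=4s/\kappa_0$, which is at most $\lambda_0$ for small $s$. Let $x'=x^j+\lambda(z-x^j)$, with $z$ from Lemma 4. By (7),

$$g(x',v)+2\sigma(v)\le(1-\lambda)g(x^j,v)+2\sigma(v)-4s.$$

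The right side is nonpositive on $W$ by the first line of (9). It is nonpositive off $W$ by the second line, since $\lambda\le1/2$. By (C1), $x'\in X_S^+$. Thus $f^+$ is finite, and

$$f^+\le f(x^j)+Cs.\tag{10}$$

Under Rule (G), $f(x^j)=f^-$, and (a) follows. Under Rule (C), apply (8) to a minimizer $y$ of $f$ on $X_S^-$. Convexity gives $f(x^j)\le(f^-+nf^+)/(n+1)$. Substituting this in (10) yields $f^+-f^-\le(n+1)Cs$.

(b) Under Rule (G), apply (F2) on $Y\times V$ to $\psi(x,v)=\operatorname{dist}(v,V_\cup)$ and

$$\varphi(x,v)=(f(x)-f^*)_++\max_{w\in V}g(x,w)_++|g(x,v)|.$$

Its hypothesis holds because $\varphi$ is continuous on a compact set and vanishes only when $x\in X^*$ and $v\in V(x)$. By (9), $\varphi(x^j,v^j)\le8s$, which proves (b).

Under Rule (C), apply (8) to $y=x^*$. Since $g(y',v^j)\le2\sigma(v^j)=2s$,

$$-6s\le g(x^j,v^j)\le\frac{g(x^*,v^j)+2ns}{n+1}.$$

Hence $|g(x^*,v^j)|\le(8n+6)s$, and (6) proves (b). ∎

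LEMMA 6. *Let $y_1,\dots,y_J\in H$ have norms at most $C_0$ and lie within $\delta\le C_0$ of a subspace of dimension at most $M$, where $M\ge1$. Suppose each $y_i$ has distance at least $\tau>0$ from the span of its predecessors. If $4C_0\delta<\tau^2$, then $J<2M$.*

*Proof.* The Gram-Schmidt process gives $\|y_1\wedge\dots\wedge y_J\|\ge\tau^J$.

Split each $y_i$ into its projection onto the subspace and a remainder, and expand the wedge product into $2^J$ terms. Terms with more than $M$ projected factors vanish. If $J\ge2M$, each remaining term has norm at most $(C_0\delta)^{J/2}$. Then $\tau^J\le(4C_0\delta)^{J/2}$, a contradiction. ∎

THEOREM 3. *Assume (B1) and (B2), and let $0<\varepsilon<1/4$. Put $e=\bar d$ if Rule (G) is used. Put $e=d$ if the problem is convex and Rule (C) is used. Then Algorithm 1 is well defined and returns an ε-optimal point with a certificate. The number of sampled indices is at most*

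$$C\log^e(1/\varepsilon)\quad\text{if }e\ge1,\qquad\qquad C\log\log(1/\varepsilon)\quad\text{if }e=0.$$

*Proof.* At an iteration reaching Step 4 we have $f^+-f^->\varepsilon$. By Lemma 5(a),

$$s_j\ge\min\{\bar s,\varepsilon/C\}>0.\tag{11}$$

So $W$ is nonempty and $v^j$ is a new index. Note that $s_j$ is the distance from $k_{v^j}$ to the span of all earlier $k_{v^i}$.

For small $t>0$, consider the iterations with $t^2<s_j\le t$. By Lemma 5(b), their indices lie within $Ct^\alpha$ of $A$. Apply Lemma 1 with a fixed integer $N\ge5/\alpha$ and with $D=\lceil5\log(1/t)\rceil$. The corresponding vectors $k_{v^j}$ then lie within $\delta=Ct^5$ of a subspace of dimension at most $C\log^e(1/t)$.

Each of these vectors has distance at least $\tau=t^2$ from the span of the earlier ones. There is a constant $t_0\in(0,1/2)$ such that $\delta\le C_0$ and $4C_0\delta<\tau^2$ whenever $t\le t_0$. Lemma 6 gives

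$$\#\{j:t^2<s_j\le t\}\le C\log^e(1/t)\qquad\text{for }t\le t_0.\tag{12}$$

The vectors $k_{v^j}$ with $s_j>t_0$ are $t_0$-separated in the compact set $\{k_v:v\in V\}$. Their number is therefore bounded by a constant.

For the remaining iterations, use (12) with $t=t_0^{2^i}$, $i=0,1,\dots$. By (11), only values of $i$ with $2^i\le C\log(1/\varepsilon)$ occur. The total number of iterations is thus at most

$$C+C\sum_{i\ge0:\ 2^i\le C\log(1/\varepsilon)}2^{ie}.$$

This is $O(\log^e(1/\varepsilon))$ for $e\ge1$ and $O(\log\log(1/\varepsilon))$ for $e=0$. ∎

If the solution is unique, then $\bar d=d$. So for $d\ge1$, Theorems 2 and 3 match in both the convex case and the case of a unique solution. For $e=0$, the best certified gap decreases doubly exponentially with the number of sampled indices.

REMARK 2. Steps 2–4 are global problems, but they involve only $f$, the kernel and the constraints already sampled. Their cost can be bounded when $f$ and $g$ are affine in $x$, $c$ is a fixed polynomial map, $U$ is a polydisc, and $n$ and $m$ are fixed. Replace the centroid by any point of $Z$ satisfying (8).

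Each step is then described by a first-order formula with boundedly many variables and polynomials, of degree $O(|S|+1)$. Such a formula can be solved with a number of arithmetic operations, comparisons and univariate real root extractions that is polynomial in the degree [2]. In this model the total work is polynomial in $\log(1/\varepsilon)$.

It remains to show that the double logarithm is needed when $d=0$. The adversary below follows an idea of Brent, Winograd and Wolfe [6] for root finding. Take $n=m=1$ and $Y=V=[-1,1]$, and consider

$$\min x\quad\text{subject to}\quad \gamma(\phi(v)-x)\le0\ \ \forall v\in V,\qquad \phi(v)=-v^2+h(v),\quad\|h\|\le\theta.\tag{13}$$

Fix $\theta\in(0,1]$ so small that $|h|,|h'|,|h''|\le1/2$ on $V$. Fix $\gamma>0$ so small that (B1) holds throughout this family. Each problem is linear, satisfies (B2) and has exactly one attainer at its solution.

THEOREM 4. *Suppose a deterministic method returns an ε-optimal point for every problem (13) after sampling at most $J$ indices. Then $J\ge\log\log(1/\varepsilon)-C$ for all small $\varepsilon$.*

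*Proof.* Choose $B\ge2$ such that every monic polynomial of degree $i$ with zeros in $V$ has $H$-norm, and derivative on $V$, bounded by $B^{i+1}$. Put $\theta_i=\theta(2B)^{-i-2}$ and $\phi_0(v)=-v^2$.

Suppose the first $i$ queries $t_1,\dots,t_i$ have been answered consistently with $\phi_i$. Let $a_i$ maximize $\phi_i$ on $V$, and put

$$\omega_i(v)=\prod_{l\le i}(v-t_l),\qquad \pi_i=|\omega_i(a_i)|,\qquad\text{so that }\pi_0=1.$$

Answer the next query $t_{i+1}$ using

$$\phi_{i+1}(v)=\phi_i(v)\pm\theta_i(v-a_i)\omega_i(v).$$

Earlier answers are preserved. The perturbation has norm at most $\theta2^{-i-2}$, so all these functions belong to (13). In particular, they have interior maximizers and second derivatives in $[-3,-1]$.

Since $|\phi_{i+1}'(a_i)|=\theta_i\pi_i$, the maximizer moves by an amount between $\theta_i\pi_i/3$ and $\theta_i\pi_i$. Choose the sign so that it moves away from $t_{i+1}$. Then

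$$|a_{i+1}-t_{i+1}|\ge\theta_i\pi_i/3,\qquad |\omega_i(a_{i+1})|\ge\pi_i-B^{i+1}\theta_i\pi_i\ge\pi_i/2.$$

Therefore $\pi_{i+1}\ge\theta_i\pi_i^2/6$. By induction, $\log(1/(\theta_i\pi_i))\le C2^i$.

Let the method stop after $i\le J$ queries. The functions $\phi_i$ and $\phi_i\pm\theta_i\omega_i$ belong to (13) and give the same answers. For one choice of sign, the maximum of the latter exceeds $\max\phi_i$ by at least $\theta_i\pi_i$. The output must be feasible for that function and ε-optimal for $\phi_i$. Hence $\varepsilon\ge\theta_i\pi_i\ge2^{-C2^J}$. ∎

## 5. Examples

In each example, $g$ is understood to be scaled so that (B1) holds.

EXAMPLE 1. Let $f(x)=x$ and $g(x,v)=\phi(v)-x$, where $\phi$ is analytic and the interval $Y$ contains $\phi(V)$ in its interior. This is certified global maximization of $\phi$, and $d$ is the dimension of its set of maximizers. On $V=[-1,1]^m$, the functions $\phi(v)=-\sum_{i>d}v_i^2$ realize every value $d=0,\dots,m$.

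EXAMPLE 2. In Example 1, take $V=[-1,1]^2$ and $\phi(v)=-(v_2-\sin v_1)^2-v_1^8$. The only attainer is the origin. The Hessian of $\phi$ is singular there, so the usual nondegeneracy assumption of local reduction fails. Nevertheless, certificates have bounded size, and Algorithm 1 samples $O(\log\log(1/\varepsilon))$ indices. If the term $v_1^8$ is removed, the attainers form a curve, and both quantities have order $\log(1/\varepsilon)$.

EXAMPLE 3. Let $Y=[-1,1]\times[0,1]$, $V=[-1,1]$, $f(x)=x_1$ and $g(x,v)=-x_1-x_2v^2$. Then $X^*=\{0\}\times[0,1]$, $V_\cap=\{0\}$ and $V_\cup=V$. No fixed number of indices certifies all strictly feasible points. Rule (C) still solves the problem with $O(\log\log(1/\varepsilon))$ indices.

## 6. Conclusion

For analytic SIP problems with a known bound, finiteness of the attainer sets is exactly what permits certificates of bounded size. Under the constraint qualification, for convex problems and problems with a unique solution, the dimension of the common attainers determines the number of indices needed. Algorithm 1 achieves the resulting orders without knowing the attainers and without derivatives in $v$.

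For nonconvex problems with several solutions, our exponents $d$ and $\bar d$ may differ, and we have not determined the exact order. The constants depend on Łojasiewicz exponents and may be large. The method also solves global subproblems, and it has not been tested numerically. It remains open whether the same numbers of indices can be attained with only one linear system per iteration, as in the Newton methods of [15].
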